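# Reflected Rays and the Minimal Time of Null-Controllability of the Grushin Equation on Curved Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Grushin heat equation with Dirichlet conditions on curved plane domains. We introduce rays that leave the singular line horizontally and continue, at the boundary, by Schwarz reflection in the variable $y+ix^2/2$. The control zone contains the complement of a horizontal strip and is an arbitrary open set inside it. We assume that the boundary consists of two analytic graphs over the strip, and that by time $T$ each ray has been reflected exactly once, regularly, and has stayed in $\{0<x^2/2<T\}$. Then null-controllability holds in time $T$ if from every singular point one of the two rays meets the control zone before $T$. It fails if from some singular point both rays avoid the closure of the zone. On the gauge ball $\{x^4/4+y^2<1\}$ the criterion applies for every $T>1$, provided neighbourhoods of the two ends of the singular segment are controlled. On the unit disc we obtain a finite, explicit minimal time from the complement of a particular horizontal strip, a configuration that is never null-controllable on a rectangle. We also give a surface with boundary on which a geodesic normal to the singular line avoids the control zone and null-controllability nevertheless holds.

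## 1 Introduction

On a rectangle, the Grushin heat equation needs a positive time to be controlled from a strip away from the singular line [3], and no time suffices if the control zone misses a horizontal strip [10]. Horizontal lines are the geodesics normal to the singular line. Accordingly, Vanlaere [15, Section 6] expects that on an almost-Riemannian surface, null-controllability always fails when a normal geodesic never meets the control zone. The question behind this expectation is which curves should enter a geometric control condition for this equation.

We answer it for a class of curved domains. The curves reflect at the boundary, as in the theory of waves [2], but the law of reflection is conformal and the reflected curves need not be geodesics.

### 1.1 The geometric setting

Let $\Omega\subset\mathbb R^2$ be bounded and open, and set
$$L=-\partial_x^2-x^2\partial_y^2,\qquad P=\partial_t+L,\qquad \rho=x^2/2,\qquad z=y+i\rho .$$
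Thus $\rho$ is the Agmon distance to the singular line $\{x=0\}$. The coordinate $z$ identifies each *side* $\{\pm x>0\}$ with the upper half-plane $\mathbb H$. Fix a compact interval $J$ and a time $T>0$.

**H1.** There are an open interval $J'\supset J$ and positive real-analytic functions $\beta_\pm$ on $J'$ such that
$$\Omega\cap(\mathbb R\times J')=\{y\in J',\ -\sqrt{2\beta_-(y)}<x<\sqrt{2\beta_+(y)}\}.$$

We call $\Gamma_\pm=\{y+i\beta_\pm(y): y\in J'\}$ the *walls*. Let $\sigma_\pm$ be the Schwarz reflection in $\Gamma_\pm$, that is, the local antiholomorphic involution fixing $\Gamma_\pm$ pointwise.

**H2.** On each side, $\beta_\pm<T$ on $J$, and $\sigma_\pm$ extends to an injective antiholomorphic map on a neighbourhood of $Q_\pm=\{y\in J,\ \beta_\pm(y)\le\rho\le T\}$. It maps $Q_\pm\setminus\Gamma_\pm$ into $\Omega\cap\{0<\rho<T\}$, on the same side.

**Definition 1.1.** The two *rays* from $y\in J$, one on each side, are
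$$r_y^\pm(s)=\begin{cases}y+is,&0\le s\le\beta_\pm(y),\\ \sigma_\pm(y+is),&\beta_\pm(y)\le s\le T.\end{cases}$$

Under H2, by time $T$ each ray has been reflected once and has returned neither to the boundary nor to the singular line.

### 1.2 The control problem and main results

For an open set $\omega\subset\Omega$, consider
$$Pf=\mathbf 1_\omega u\ \text{ in }(0,T)\times\Omega,\qquad f|_{\partial\Omega}=0,\qquad f(0)=f_0,\tag{1.1}$$
with the Friedrichs realization of $L$. The system is *null-controllable in time $T$* if for each $f_0\in L^2(\Omega)$ some $u\in L^2((0,T)\times\Omega)$ gives $f(T)=0$. The infimum of such times is $T(\omega)\in[0,\infty]$.

**Theorem 1.2.** *Assume H1 and H2.*

1. *If for some $y\in J$ both $r_y^+([0,T])$ and $r_y^-([0,T])$ are disjoint from $\overline\omega$, then (1.1) is not null-controllable in time $T$.*
2. *Assume that $\omega\supset\Omega\setminus(\mathbb R\times J)$. If for every $y\in J$ one of the rays $r_y^\pm$ meets $\omega$ at some time $s<T$, then (1.1) is null-controllable in time $T$.*

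Inside the strip, $\omega$ need not be connected or regular, and need not separate the domain.

On the gauge ball $\{x^4/4+y^2<1\}=\{|z|<1\}$ we have $\sigma_\pm(z)=1/\bar z$, and the rays are defined for all times. For a set $A$, let
$$T_{\rm ray}(A)=\sup_{|y|<1}\ \min_\pm\ \inf\{s\ge0: r_y^\pm(s)\in A\}.$$

**Corollary 1.3.** *Let $\Omega$ be the gauge ball, and let $\omega$ contain $\Omega\cap\{|y|>y_0\}$ for some $y_0<1$. Then*
$$\max(1,T_{\rm ray}(\overline\omega))\le\max(1,T(\omega))\le\max(1,T_{\rm ray}(\omega)).$$
*In particular, $T(\omega)<\infty$ if $\omega$ also contains the origin. If $0<r\le3/4$, $r<y_0$ and $\omega=\Omega\cap(\{|z|<r\}\cup\{|y|>y_0\})$, then*
$$T(\omega)=\sqrt{r^{-2}-r^2}.$$

**Corollary 1.4.** *If $\Omega=\{x^2+y^2<1\}$ and $\omega=\Omega\setminus\{1/4\le y\le1/2\}$, then $T(\omega)=943/1152$.*

Both explicit control zones miss a horizontal strip, so their analogues on a rectangle have infinite minimal time.

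**Corollary 1.5.** *Let $\Omega=\{|y|<1/2,\ x^2/2<1+y^3\}$ and $\omega=\Omega\cap\{|y|>\kappa\}$. For small $\kappa>0$, we have $T(\omega)<\infty$.*

Here the chord $\{y=0\}$ is a normal geodesic at positive distance from $\omega$, and it meets the boundary orthogonally at both ends. So the expectation of [15] fails on surfaces with boundary, even if geodesics are continued by the billiard law.

### 1.3 State of the art

Beauchard, Cannarsa and Guglielmi [3] discovered the minimal time. Its value for vertical strips in a rectangle was found in [5, 4, 1], and [16] treats cylinders with an inverse-square potential. Koenig [10] obtained the horizontal-strip obstruction from Runge's theorem. Duprez and Koenig [8] and Dardé, Koenig and Royer [7] extended it to non-rectangular control zones, and found the minimal time for certain zones containing a path that crosses the rectangle. In these works the domain is a product.

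Vanlaere [15] transferred obstructions to surfaces on which the variables separate near the singular set. Boulard, Hayat and Trélat [6] removed the separation assumption on closed surfaces that are analytic near the singular circles. They computed the minimal time when the exterior of a thin collar is controlled, in terms of a complex phase that reduces to $z$ in our model. To our knowledge, reflection at the boundary has not appeared before in a controllability criterion for this equation.

Several of our tools are borrowed. The Runge argument for Theorem 1.2(1) comes from [10, 8]. The complex Riemann function is Vekua's [17], and Lemma 3.4 is a version of the reflected fundamental solution and non-local reflection formula of Savina [14]. Cutting off Cauchy data in a Gevrey class goes back to [12, 13]. A splitting into slowly and rapidly decaying transverse modes is also used in [6]. Our final iteration is in the spirit of Lebeau and Robbiano [11].

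### 1.4 Structure of the paper

Section 2 outlines the argument. Section 3 studies the stationary equation away from the singular line. Section 4 constructs solutions with compact support in time and approximately prescribed values on the walls. Section 5 proves Theorem 1.2, and Section 6 proves the corollaries.

## 2 Sketch of proofs

For every holomorphic $F$, the function $F(z+it)$ solves $Pf=0$. A pole of $F$ therefore travels towards the singular line at unit speed in $\rho$. While the pole is behind a wall, the Dirichlet condition creates a singularity at its mirror image, which runs backwards along a reflected ray. Approximating such a solution by smooth ones gives Theorem 1.2(1).

For Theorem 1.2(2), we reduce to a boundary problem. Given a function $g$ of time with values in holomorphic functions near the walls, we seek a solution near $\Omega\setminus\omega$ that has compact support in time and equals $g$ on the walls. We alternate two steps.

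*Gain of analyticity.* We generate $g$ by sources behind the walls. For each horizontal line, we cancel the effect of these sources on the first $N$ Hermite modes by a multipole in $\omega$, placed on a ray from that line and accompanied by its image. The multipole or its image is nearer to the singular line than the source, so it acts earlier, and the ray condition provides the time for this. The other modes are extinguished in time $O(1/N)$. The remaining error on the walls is holomorphic in a larger domain.

*Approximation.* Data holomorphic in the larger domain are attained up to an exponentially small error. This step does not use the ray condition.

With $N$ growing like $j^2$ at the $j$-th round, the extra times are summable and the series of solutions converges.

## 3 Complex analysis in the elliptic region

### 3.1 Notation

We work on each side separately and omit $\pm$. Fix $H\le T$ so close to $T$ that H2 holds with $H$ in place of $T$. For small $\varepsilon>0$ and $1\le n\le9$, let $J_n$ be the open $n\varepsilon$-neighbourhood of $J$, and set
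$$Q_n=\{y\in J_n,\ \beta(y)\le\rho<H+n\varepsilon\},\qquad V_n=Q_n\cup\sigma(Q_n).$$
For $\varepsilon$ small, $\beta<H$ on $\overline{J_9}$ and $\sigma(\overline{Q_9}\setminus\Gamma)\subset\Omega\cap\{0<\rho<H\}$. Then $V_1\Subset\dots\Subset V_9\Subset\mathbb H$ are Jordan domains, $V_n\setminus\Omega=Q_n$, and $\sigma$ extends to an involution near $\overline{V_9}$. Fix $\rho_*>0$ with $V_9\subset\{\rho>4\rho_*\}$. "Vertical" and "height" refer to the $z$-plane.

For $\lambda\in\mathbb C$,
$$(L-\lambda)(\rho^{-1/4}v)=-2\rho^{3/4}\mathcal Lv,\qquad \mathcal L=\partial_y^2+\partial_\rho^2+\frac{\lambda}{2\rho}+\frac3{16\rho^2}.$$
In $\{x\neq0\}$ we identify a function $f$ with $\rho^{1/4}f$, and a source $G$ with $-\frac12\rho^{-3/4}G$. The equation $(L-\lambda)f=G$ becomes $\mathcal Lf=G$, and $\int Gf\,dx\,dy$ becomes a constant multiple of the bilinear pairing $\langle G,f\rangle=\int Gf\,d\rho\,dy$.

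We complexify by replacing $\bar z$ with an independent variable $z^*$, and write $D^\dagger=\{\bar z:z\in D\}$. The function $\rho=(z-z^*)/2i$ has positive real part on $\mathbb H\times\mathbb H^\dagger$. On $V_9\times V_9^\dagger$ we use the coordinates $(z,w)\in V_9\times V_9$ defined by $z^*=S(w)$, where $S=\bar\sigma$. The real points are then $(z,\sigma(z))$, and the wall lies in the diagonal. The *trace* of $v$ is $\operatorname{tr}v(\zeta)=v(\zeta,\zeta)$. In either system of coordinates, $\mathcal Lv=0$ takes the form $v_{zw}=\mathsf k v$, with $\mathsf k$ holomorphic and affine in $\lambda$.

The constants $c,C>0$ do not depend on $\lambda$ or on the integers $j,m,N$. A family of operators is *tame with constant $M$* if it is entire in $\lambda$ and has norm at most $Me^{C(1+\sqrt{|\lambda|})}$. *Tame* alone means $M=1$. Spatial cutoffs are Gevrey of order 2.

### 3.2 Goursat problems and the fundamental solution

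**Lemma 3.1.** *Let $D_1,D_2$ be simply connected, and let $\mathsf k,f$ be holomorphic on $D_1\times D_2$. The equation $v_{zw}=\mathsf kv+f$ has a unique holomorphic solution under each of the following conditions:*

- *(G) $v$ equals a given constant on $\{z=z_0\}\cup\{w=w_0\}$;*
- *(M) $D_1\subset D_2$, $v(z,z)=g(z)$ and $v(b,w)=g(b)$, for given $b\in D_1$ and holomorphic $g$;*
- *(C) $D_1=D_2$, and $v$ has given holomorphic Cauchy data on the diagonal.*

*The solution depends holomorphically on parameters. The solution operator is tame for sup norms on compact sets. In (M) with $f=0$, the bound at $(z,w)$ involves $g$ only along a path from $b$ to $z$.*

*Proof.* Each problem reads $v=v_0+\mathcal K(\mathsf kv+f)$, where $v_0$ solves it for $\mathsf k=f=0$ and $\mathcal K\phi(z,w)$ is, respectively,
$$\int_{w_0}^w\!\int_{z_0}^z\phi(\zeta,\zeta')\,d\zeta\,d\zeta',\qquad\int_z^w\!\int_b^z\phi(\zeta,\zeta')\,d\zeta\,d\zeta',\qquad\int_z^w\!\int_{\zeta'}^z\phi(\zeta,\zeta')\,d\zeta\,d\zeta'.$$
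Fix paths of length at most $\ell$. In the first case they run from $z_0$ to $z$ and from $w_0$ to $w$. In the second, one path runs from $b$ through $z$ to $w$, and in the third from $z$ to $w$. In the $n$-th Picard iterate, both families of $n$ integration variables are ordered along these paths. The iterate is thus bounded by $(\ell^2\sup|\mathsf k|)^n/(n!)^2$ times the data. The series is bounded by $\exp(2\ell\sup|\mathsf k|^{1/2})$ times the data, and the same estimate gives uniqueness. ∎

For $g$ holomorphic on a simply connected $D\subset V_9$, let $\mathcal I_bg$ be the solution of (M) on $D\times V_9$ with $f=0$. Let $\mathcal J_bg$ be the solution on $V_9\times D$ obtained by exchanging $z$ and $w$. Both have trace $g$.

The Riemann function $A(\cdot,p)$ is the solution of (G) equal to $1$ on the two characteristics through $p$. For any two solutions, the form
$$\alpha(f,h)=(fh_z-hf_z)\,dz-(fh_w-hf_w)\,dw$$
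is closed. Integrating it around a characteristic rectangle gives the classical symmetry $A(q,p)=A(p,q)$.

**Lemma 3.2.** *$\mathcal L$ has a symmetric fundamental solution on $\mathbb H$,*
$$E(q,p)=\tfrac1{4\pi}A(q,p)\log|q-p|^2+E_0(q,p),$$
*with $A,E_0$ holomorphic on $(\mathbb H\times\mathbb H^\dagger)^2$ and tame on compact sets.*

*Proof.* Applying $\mathcal L_q$ to the first term gives $\delta_p$ plus a holomorphic function, because $A$ is constant on the characteristics through $p$. Remove that function by (G). By the symmetry of $A$, the resulting kernel $E_1$ satisfies $\mathcal L_pE_1=\delta_q+h$, with $h$ holomorphic and $\mathcal L_qh=0$. Solve $\mathcal L_pE_2=h$ by (G), with zero data on the characteristics through a fixed point. By uniqueness, $\mathcal L_qE_2=0$. Finally, symmetrize $E_1-E_2$. ∎

We write $EG$ for the potential of a compactly supported distribution $G$. If $G$ has order $j$, and $D$ is a disc or some $V_n$ whose closure avoids $\operatorname{supp}G$, then $EG$ extends holomorphically to $D\times D^\dagger$. This map is tame with constant $(Cj)^{Cj}$. Also $\phi=E\mathcal L\phi$ for compactly supported $\phi$. Applying this to a cutoff of a solution gives:

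> **(T)** A distribution solution of $\mathcal Lv=0$ in $V_{n+1}$, of order $j$, has a trace in $H^\infty(V_n)$. The trace map is tame with constant $(Cj)^{Cj}$.

The next lemma is a quantitative form of pole pushing.

**Lemma 3.3.** *Let $U\Subset\mathbb H$ be connected and open, $U_0\subset U$ compact, and $D_0\subset U$ an open disc. For $m\ge1$, every $G\in L^2$ supported in $U_0$ can be written*
$$G=\mathcal LW+G'+G'',$$
*with $W,G''$ supported in $U$ and $G'$ in $D_0$. The maps $G\mapsto W,G',G''$ are tame on $L^2$ with constants $e^{Cm},e^{Cm},e^{-m}$. The same holds for the norm $\sum_{i\le j}\|\partial_y^i\cdot\|_{L^2}$, with an extra factor $(Cj)^{Cj}$.*

*Proof.* Suppose that $G$ is supported in $B(p,r)$, with $B(p,10r)\subset U$. Let $G_m$ be the distribution of order $m$ supported at $p$ that has the same polynomial moments as $G$ up to degree $m$. By Taylor expansion, $E(G-G_m)$ is tame with constant $2^{-m}$ on $B(p,8r)\setminus B(p,5r)$. Similarly, $EG_m$ is tame with constant $C^m$ away from $p$.

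Take $\chi_1\in C_c^\infty(B(p,7r))$ equal to $1$ on $B(p,6r)$, and $\chi_0\in C_c^\infty(B(p,r/2))$ equal to $1$ near $p$. With $W=\chi_1EG-(\chi_1-\chi_0)EG_m$, we have
$$G=\mathcal LW-[\mathcal L,\chi_0]EG_m-[\mathcal L,\chi_1]E(G-G_m).$$
The middle term is supported in $B(p,r/2)$, so we can repeat the construction from any centre within $r/2$ of $p$. After a partition of unity, finitely many steps reach $D_0$. At each step we multiply $m$ by a large constant.

Derivatives of $G'$ and $G''$ are bounded by Cauchy's estimates. Since $\partial_y$ commutes with $\mathcal L$, we have $\partial_y^iW=E\partial_y^i(G-G'-G'')$, which bounds those of $W$. ∎

### 3.3 The image of a point source

Let $p\in V_7\cap\Omega$ and $p^*=\sigma(p)$. Let $\ell_p$ be the vertical segment from $p^*$ up to the height $H+7\varepsilon$. It lies outside $\overline\Omega$. Set
$$A_1=\mathcal I_{p^*}\operatorname{tr}A(\cdot,p),\qquad A_2=\mathcal J_p\operatorname{tr}A(\cdot,p).$$
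Since $A(\cdot,p)=1$ on $\{z=p\}\cup\{w=p^*\}$, we have $A_1=1$ on $\{z=p^*\}$ and $A_2=1$ on $\{w=p\}$. The *image* of $\delta_p$ is the distribution
$$\langle\delta_p^*,\phi\rangle=\phi(p^*)-\frac12\int_{\ell_p}\alpha(A_1-A_2,\phi).\tag{3.1}$$

**Lemma 3.4.** *There is $\mathcal E_p\in L^1(V_7)$ such that $\mathcal L\mathcal E_p=\delta_p-\delta_p^*$ in $V_7$ and $\mathcal E_p=0$ on $\Gamma$. Locally uniformly in $p$, the $j$-th derivatives of $\mathcal E_p$ and $\delta_p^*$ with respect to $p$ are tame families of distributions of order $j+1$, with constant $(Cj)^{Cj}$.*

*Proof.* Cut $\log(z-p^*)$ upwards from $p^*$, and set
$$E^*=\tfrac1{4\pi}\Big(A_1\log(z-p^*)+A_2\,\overline{\log(z-p^*)}\Big).$$
We have $\overline{z-p^*}=S(w)-S(p)$, and $S$ is univalent. Since $A_1$ and $A_2$ are constant on the corresponding characteristics, $\mathcal LE^*$ agrees off the cut with a function $h$ holomorphic on $V_9\times V_9$.

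On the wall, $A_1=A_2=A$, and therefore
$$E(\cdot,p)-E^*=E_0+\frac{A}{4\pi}\log\frac{(z-p)(S(z)-S(p^*))}{(z-p^*)(S(z)-S(p))}.$$
The quotient is holomorphic and zero-free for $(z,p,p^*)\in V_9^3$, so the right side is holomorphic there. By (M), there is a holomorphic $E_0^*$ with this trace and with $\mathcal LE_0^*=-h$. Set $\mathcal E_p=E(\cdot,p)-E^*-E_0^*$. It vanishes on the wall.

Across the cut, in the direction of increasing $y$, $E^*$ jumps by $\mathsf j=\frac i2(A_1-A_2)$. At $p^*$ we have $A_1=A_2=1$. Green's formula gives, for test functions on $V_7$,
$$\langle\mathcal L(E^*+E_0^*),\phi\rangle=\phi(p^*)+\int_{\ell_p}(\mathsf j_y\phi-\mathsf j\phi_y)\,d\rho,$$
which is (3.1). All coefficients are holomorphic in $(p,p^*)$, and the logarithms are translates of fixed locally integrable functions. The derivative bounds follow from Cauchy's estimates. ∎

### 3.4 Reflected Hermite waves

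Let $x_{k1},\dots,x_{kk}$ be the zeros of the $k$-th Hermite polynomial. They satisfy $|x_{kj}|\le\sqrt{2k+1}$. With $\eta_k=\lambda/(2k+1)$, the functions
$$e_k^\pm=e^{i\eta_k(\pm y+i\rho)}\prod_{j=1}^k\big(x-x_{kj}\eta_k^{-1/2}\big)$$
solve $(L-\lambda)e_k^\pm=0$ on $\mathbb R^2$. From now on $N$ is a large integer, $0\le k<N$, and
$$R=N^{100},\qquad\Lambda=\{\operatorname{Re}\lambda\ge R+|\operatorname{Im}\lambda|^{3/4}\}.$$
On $\Lambda$ we have $N\le|\lambda|^{0.01}$ and $\operatorname{Re}\eta_k\ge c|\lambda|^{0.74}$. We write $O(N)$ for a holomorphic function bounded by $CN$.

**Lemma 3.5.** *Let $p$ range over a compact subset of $\overline{V_6}\cap\Omega$, let $|\nu|=1$, and set $p_\xi=p+\xi\nu$ for small real $\xi$. For $\lambda\in\Lambda$, the functions*
$$\langle\delta_{p_\xi},e_k^+\rangle,\quad\langle\delta_{p_\xi},e_k^-\rangle,\quad\langle\delta^*_{p_\xi},e_k^+\rangle,\quad\langle\delta^*_{p_\xi},e_k^-\rangle$$
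*extend holomorphically to $|\xi|<c|\lambda|^{-1/3}$ and equal $\exp(i\eta_k\zeta(\xi)+O(N))$ there. The phases $\zeta$ are holomorphic near $0$ and independent of $k$ and $\lambda$. Their values at $0$ are $p,-\bar p,p^*,-\overline{p^*}$, and their derivatives at $0$ are*
$$\nu,\qquad-\bar\nu,\qquad\overline{S'(p)\nu},\qquad-S'(p)\nu.\tag{3.2}$$

*Proof.* The first two cases follow from the formula for $e_k^\pm$. Complex conjugation, together with $\lambda\mapsto\bar\lambda$, exchanges $A_1$ with $A_2$ and $e_k^+$ with $e_k^-$. It therefore deduces the fourth case from the third, which we now prove.

Write $\eta=\eta_k$ and $e=e_k^+=\exp(i\eta z+O(N))$ on $V_9\times V_9$. Let $b$ be the top of $\ell_p$, let $\tilde e=\mathcal J_b\operatorname{tr}e$, and put $r=|\lambda|^{-1/3}$. Since $b-p^*\in i[\varepsilon,\infty)$,
$$|e^{i\eta b}|\le e^{-c|\lambda|^{0.74}}|e^{i\eta w}|\qquad\text{for }|w-p^*|\le r.\tag{3.3}$$

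*Step 1: asymptotics of $\tilde e$.* Write $\tilde e=e^{i\eta w+\varphi}\phi$, where
$$\varphi(z,w)=\log\big(e^{-i\eta w}e(w,w)\big)+\frac1{i\eta}\int_w^z\mathsf k(\zeta,w)\,d\zeta=O(N).$$
Then $\phi=1$ on the diagonal, and the equation becomes
$$i\eta\,\phi_z=-(\partial_w+\varphi_w)(\phi_z+\varphi_z\phi).\tag{3.4}$$
For $t\le r$, let $M(t)=\sup\{|\phi_z|:z\in V_7,\ |w-p^*|\le t\}$. On this set $|\phi-1|\le CM(t)$.

Apply Lemma 3.1 along the straight segment from $b$ to $w$. By (3.3), $|e^{i\eta\zeta}|$ is largest on this segment at $\zeta=w$. Hence $M(r)\le e^{C\sqrt{|\lambda|}}$. With $h=|\lambda|^{-9/10}$, equation (3.4) and Cauchy's estimate in $w$ give
$$M(t-h)\le\frac{CN^2}{|\lambda|h}(M(t)+1)\le|\lambda|^{-1/20}(M(t)+1).$$
We can iterate this about $r/2h=\frac12|\lambda|^{17/30}$ times, which is much more than $\sqrt{|\lambda|}$. We obtain $M(r/2)\le3|\lambda|^{-1/20}$. Thus
$$\tilde e=\exp(i\eta w+O(N))\qquad\text{for }z\in V_7,\ |w-p^*|\le r/2.\tag{3.5}$$

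*Step 2: comparison with the image.* For complex $\xi$, let
$$p_\xi=(z_\xi,w_\xi)=(p+\xi\nu,\ \sigma(p+\bar\xi\nu)),\qquad p_\xi^*=(w_\xi,z_\xi).$$
Formula (3.1) for $\langle\delta_{p_\xi}^*,e\rangle$ is the integral of a closed holomorphic form, so it extends holomorphically in $\xi$. The upper endpoint has first coordinate $b+O(|\xi|)$.

Write $\equiv$ for equality up to an error at most $e^{C|\lambda|^{2/3}}|e^{i\eta b}|$. We may neglect $e$ and its derivatives at points whose first coordinate is $b+O(r)$. We may also neglect $\tilde e$ on $\{w=b\}$, where it is constant. In particular, the upper endpoint can be moved to $\mathbf b=(b,b)$.

Set $d=(w_\xi,w_\xi)$ and $A=A(\cdot,p_\xi)$. Integrating along the characteristics on which $A_1$ or $A_2$ equals $1$ gives
$$\int_{p_\xi^*}^{\mathbf b}\alpha(A_2,e)\equiv-e(p_\xi^*),\qquad\int_{p_\xi^*}^{d}\alpha(A_1,e)=e(p_\xi^*)-e(d).$$
Hence $\langle\delta^*_{p_\xi},e\rangle\equiv\frac12e(d)-\frac12\int_d^{\mathbf b}\alpha(A_1,e)$.

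On the diagonal $\alpha(A_1-A,e-\tilde e)=0$, because both arguments vanish there. Therefore
$$\int_d^{\mathbf b}\alpha(A_1,e)=\int_d^{\mathbf b}\alpha(A_1,\tilde e)+\int_d^{\mathbf b}\alpha(A,e)-\int_d^{\mathbf b}\alpha(A,\tilde e).$$
We evaluate the three integrals on the right along characteristics.

- Along $\{z=w_\xi\}$ and then $\{w=b\}$, the first is $\equiv e(d)$.
- Along $\{w=w_\xi\}$ and then $\{z=b\}$, the second is $\equiv-e(d)$.
- Along $\{w=w_\xi\}$ to $p_\xi$, then $\{z=z_\xi\}$ and $\{w=b\}$, the third is $\equiv2\tilde e(p_\xi)-e(d)$.

Thus $\langle\delta_{p_\xi}^*,e\rangle\equiv\tilde e(p_\xi)$. By (3.3) and (3.5), the error is negligible relative to $\tilde e(p_\xi)$. The claim follows with $\zeta(\xi)=w_\xi$. ∎

**Lemma 3.6.** *In Lemma 3.5, suppose that the numbers (3.2) have pairwise distinct arguments, uniformly in the $(p,\nu)$ considered. Set*
$$\pi^{(j)}=\partial_\xi^j(\delta_{p_\xi}-\delta_{p_\xi}^*)|_{\xi=0},$$
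*and let $y+is$ be either $p$ or $p^*$. There are coefficients $d_{kj}^\pm(\lambda)$, holomorphic near $\Lambda$, such that $\sum_{j<4N}d_{kj}^\pm\pi^{(j)}$ pairs to $1$ with $e_k^\pm$ and to $0$ with the other waves of index less than $N$. They satisfy*
$$|d_{kj}^\pm|\le e^{C\sqrt{|\lambda|}}\,\big|e^{i\eta_k(\pm y+is)}\big|^{-1}.$$
*The same holds for $\pi^{(j)}=\partial_\xi^j\delta_{p+\xi}|_{\xi=0}$ when $p=y+is$ ranges over a compact subset of $\mathbb H$.*

*Proof.* List the functions of Lemma 3.5 as $f_1,\dots,f_n$, with $n=4N$. In the last case list only the $n=2N$ functions without images. On a disc of radius $r\asymp|\lambda|^{-1/3}$,
$$f_i'/f_i=\gamma_i+O(|\lambda|^{2/3}),\qquad|\gamma_i|\le C|\lambda|,\qquad|\gamma_i-\gamma_j|\ge c|\lambda|N^{-2}\ge c|\lambda|^{0.98}\quad(i\ne j).$$
The operator $\partial_\xi-f_1'/f_1$ annihilates $f_1$. It multiplies each other $f_i$ by $(\gamma_i-\gamma_1)(1+\epsilon_i)$, with $|\epsilon_i|\le1/2$. After the radius is reduced by $r/2n$, the logarithmic derivatives have changed by at most $Cn/r$. Since $n^2/r\ll|\lambda|^{2/3}$, we can repeat this elimination $n-1$ times.

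For any chosen $i$, we obtain an operator $\mathcal D$ of order $n-1$ with $\mathcal Df_j=0$ for $j\ne i$ and $|\mathcal Df_i(0)|\ge|f_i(0)|$. Its coefficients at $0$ are holomorphic in $\lambda$. By Cauchy's estimates they are at most $(C|\lambda|)^n\le e^{\sqrt{|\lambda|}}$.

Take $f_i=\langle\delta_{p_\xi},e_k^\pm\rangle$ if $y+is=p$, and $f_i=\langle\delta^*_{p_\xi},e_k^\pm\rangle$ if $y+is=p^*$. In both cases $|f_i(0)|\ge e^{-CN}|e^{i\eta_k(\pm y+is)}|$. The required numbers are the coefficients of $\mathcal D$ at $0$, divided by $\mathcal Df_i(0)$ in the first case and by $-\mathcal Df_i(0)$ in the second. ∎

## 4 The Grushin equation on the plane

In this section the hypotheses of Theorem 1.2(2) hold. By compactness of $J$, we can choose $H<T$ so that from every $y\in J$ a ray meets $\omega$ before time $H$. We take $\varepsilon$ so small that $H+15\varepsilon<T$.

### 4.1 Gevrey functions of time

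Set $\hat g(\lambda)=\int e^{\lambda t}g(t)\,dt$, so that $\widehat{Pf}=(L-\lambda)\hat f$. For a Banach space $X$, let $\mathcal G_{a,T'}(X)$ consist of the functions $g:\mathbb R\to X$ supported in $[\varepsilon,T']$ with
$$\|g\|_a=\sup_{\tau\in\mathbb R}e^{a|\tau|^{7/8}}\|\hat g(i\tau)\|<\infty.$$
The Phragmén–Lindelöf principle gives
$$\|\hat g(\lambda)\|\le\|g\|_a\exp\big(-a|\lambda|^{7/8}+\max(\varepsilon\operatorname{Re}\lambda,T'\operatorname{Re}\lambda)\big).\tag{4.1}$$
We abbreviate $\mathcal G=\mathcal G_{a,T'}$ and $\mathcal G^+=\mathcal G_{a-C/N,\,T'+C/N}$, and write $\|\cdot\|$ for the norm of the relevant space. We always assume
$$1\le a-C/N<a\le2,\qquad H+14\varepsilon\le T'<T'+C/N<T.$$

A tame family $\mathsf B$ with constant $M$ acts by $\widehat{\mathsf Bg}=\mathsf B(\lambda)\hat g(\lambda)$. By the Paley–Wiener theorem it preserves support intervals. It maps $\mathcal G$ to $\mathcal G^+$ with norm at most $Me^{CN^{4/3}}$. In this way all constructions of Section 3 that are tame apply to functions of time.

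Time cutoffs are Gevrey of order $16/15$. By subadditivity of $|\tau|^{7/8}$, multiplication by a cutoff at scale $1/N$ has norm at most $e^{CN^{14}}$.

A multiplier defined only on $\Lambda$ moves supports backwards in time. The next lemma truncates it near $t=0$.

**Lemma 4.1.** *Let $\mathsf B(\lambda):X\to X'$ be holomorphic near $\Lambda$, with norm at most $e^{C\sqrt{|\lambda|}}$ on $\Lambda$. For $g\in\mathcal G(X)$ there is $h\in\mathcal G^+(X')$ such that $\|h\|\le e^{CR}\|g\|$ and*
$$\|\hat h(\lambda)-\mathsf B(\lambda)\hat g(\lambda)\|\le e^{CR+2\varepsilon\lambda}\|g\|\qquad\text{for real }\lambda\ge2R.$$

*Proof.* Let $h_0(t)=\frac1{2\pi i}\int_{\partial\Lambda}e^{-\mu t}\mathsf B(\mu)\hat g(\mu)\,d\mu$, with the contour oriented upwards. By (4.1), the integral converges, and it vanishes for $t>T'$. Set $h=\theta h_0$, where $\theta$ is a cutoff supported in $[\varepsilon,T+1]$ and equal to $1$ on $[2\varepsilon,T]$. Then
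$$\hat h(i\tau)=\frac1{2\pi i}\int_{\partial\Lambda}\hat\theta(i\tau-\mu)\mathsf B(\mu)\hat g(\mu)\,d\mu,\qquad|\hat\theta(i\tau-\mu)|\le Ce^{-2|\tau-\operatorname{Im}\mu|^{7/8}}.$$
The norm bound follows from
$$\int_{\partial\Lambda}\exp\big(T\operatorname{Re}\mu+C\sqrt{|\mu|}-|\mu|^{7/8}/N\big)\,|d\mu|\le e^{CR}.$$
For real $\lambda\ge2R$, integrate $e^{\lambda t}\theta h_0$ over $t<T$ to get
$$\hat h(\lambda)=\frac1{2\pi i}\int_{\partial\Lambda}\Big(e^{(\lambda-\mu)T}-\int_\varepsilon^{2\varepsilon}e^{(\lambda-\mu)t}\theta'(t)\,dt\Big)\frac{\mathsf B(\mu)\hat g(\mu)}{\lambda-\mu}\,d\mu.$$
Closing the contour to the right shows that the first term is $\mathsf B(\lambda)\hat g(\lambda)$. The second satisfies the stated bound. ∎

### 4.2 Extinction of sources

All sources below are supported in a fixed bounded subset of $\mathbb R^2$. We call $G\in\mathcal G(L^2)$ *admissible with constant $M$* if $\|G\|\le M$ and if, for each real $\lambda\ge2R$, the source $\hat G(\lambda)$ is a sum of two such sources:

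- one orthogonal to $e_k^\pm$ for all $k<N$;
- one of norm at most $Me^{3\varepsilon\lambda}$.

Let $Y=\{(x,y)\in\mathbb R^2:\rho<H+9\varepsilon\}$. It contains both copies of $V_9$.

**Lemma 4.2.** *If $G$ is admissible with constant $M$, there is $F\in\mathcal G^+(L^2(Y))$ such that $PF=G$ in $\mathbb R\times Y$ and $\|F\|\le e^{CR}M$.*

*Proof.* Let $F_0(t)=\int_0^Te^{-sL}G(t-s)\,ds$, with $L$ acting on $L^2(\mathbb R^2)$. For $t\le T$ it solves $PF_0=G$ with zero initial state, and $\|F_0\|_a\le TM$.

Take the Fourier transform in $y$, with dual variable $\eta$. Expand in the normalized eigenfunctions of $-\partial_x^2+\eta^2x^2$, whose eigenvalues are $\lambda=(2k+1)|\eta|$. The $k$-th coefficient of $F_0(T')$ is $e^{-\lambda T'}$ times the pairing of $\hat G(\lambda)$ with a normalized multiple of $e_k^\pm$. It is at most $CM$. If $k<N$ and $\lambda\ge2R$, admissibility improves this to
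$$CMe^{-\lambda(T'-3\varepsilon)}\le CMe^{-(H+11\varepsilon)|\eta|}.$$
The modes $k\ge N$ gain a factor $e^{-2T|\eta|}$ during a further time $T/N$. With $t_1=T'+T/N$, we get
$$\|e^{(H+10\varepsilon)|D_y|}F_0(t_1)\|_{L^2}\le e^{CR}M.$$

Let $\Phi(t,\eta)$ be the Cauchy data of $F_0$ on $\{x=0\}$. By analyticity of the semigroup, $\Phi$ extends holomorphically to $\operatorname{Re}t>t_1$, and
$$\|e^{(H+9\varepsilon)|\eta|}\Phi(t)\|_{L^2_\eta}\le e^{CR}M\qquad\text{for }\operatorname{Re}t\ge t_1+1/N.$$
Let $\vartheta$ be a cutoff supported in $t_1+[2/N,5/N]$ and equal to $1$ on $I=t_1+[3/N,4/N]$. Then $\vartheta\Phi$ has Gevrey norm at most $e^{CR}M$ in this weighted space.

Solutions of $\psi''=(\eta^2x^2-\lambda)\psi$ satisfy
$$|\psi(x)|\le e^{|\eta|x^2/2+(1+\sqrt{|\lambda|})|x|}\big(|\psi(0)|+|\psi'(0)|\big).$$
This is Gronwall's lemma for $|\psi'|^2+\mu^2|\psi|^2$, with $\mu=|\eta x|+1+\sqrt{|\lambda|}$. So solving in $x$ is a tame map from the weighted space to $L^2(Y)$. It gives a solution $F_1$ of $PF_1=0$ with Cauchy data $\vartheta\Phi$, supported in $t_1+[2/N,5/N]$. Holmgren's theorem, applied for almost every $\eta$, gives $F_1=F_0$ on $I$. We obtain $F$ by passing from $F_0$ to $F_1$ with a cutoff that varies only in $I$. ∎

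### 4.3 Gain of analyticity

We first choose the positions of the multipoles. For $y\in\overline{J_1}$, choose a point $p(y)\in\omega$ on a ray from $y$, reached at a time $s(y)\in(0,H)$. This is possible also for $y\notin J$, since then $(0,y)\in\omega$.

If $p(y)\in\overline{V_6}$, we also need $S'(p(y))\notin(-\infty,0)$. This can be arranged by changing $s(y)$ slightly. Suppose instead that $S'<0$ on an arc of a ray in $V_9$. We have $S'(\sigma z)=1/\overline{S'(z)}$, and $\sigma$ maps a vertical segment on which $S'<0$ to a vertical segment. Hence $S'<0$ on a vertical segment in $Q_9$. By analyticity and $S'\ne0$, this remains true down to the wall. But on the wall $S'=(1-i\beta')/(1+i\beta')$, which is never negative.

When $S'(p)\notin(-\infty,0)$, the numbers (3.2) have distinct arguments for all but finitely many $\nu$. These conditions are open in $y$. By a finite covering, we may take the side, $s(y)$ and $\nu$ piecewise constant, with uniform bounds. For $y\in J_6\setminus\overline{J_1}$, take $s(y)=\rho_*$ and $p(y)=y+i\rho_*$ on the side $x>0$.

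Let $\pi^{(j)}(y)$ be the distributions of Lemma 3.6 at $p(y)$, with images if $p(y)\in\overline{V_6}$ and without images otherwise. In all cases Lemma 3.6 applies with $y+is(y)$.

Let $K=\overline{\Omega\setminus\omega}$. The supports of all the $\pi^{(j)}(y)$ lie in a compact set disjoint from $K$, from the walls over $\overline{J_1}$, and from $\{x=0\}$. Choose a cutoff $\chi_\Sigma$ equal to $1$ near this set, whose support $\Sigma$ has the same properties. The open set
$$\mathcal N=\{y\in J_1,\ \rho<H\}\setminus\Sigma$$
contains $K$ and the walls over $J_1$, and does not depend on $N$.

Let $X_n$ be the product of the spaces $H^\infty(V_n)$ of the two sides. A *local solution with boundary value $g$* is a solution of $Pf=0$ in $\mathbb R\times\mathcal N$ that equals $g$ on the walls over $J_1$, under the identification of Section 3.1. We measure it in the Gevrey spaces with values in $L^2(\mathcal N)$.

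**Proposition 4.3.** *For $g\in\mathcal G(X_3)$ there is a local solution $f\in\mathcal G^+$ with boundary value $g+g'$, where $g'\in\mathcal G^+(X_5)$ and $\|f\|+\|g'\|\le e^{CR}\|g\|$.*

*Proof.* *Step 1: sources that generate $g$.* On each side, $\partial V_2=\gamma\cup\sigma(\gamma)$, where $\gamma$ consists of the three straight sides of $Q_2$. Cauchy's formula gives $g=g_1+g_2$ in $V_2$, with $g_1$ holomorphic off $\gamma$ and $g_2$ holomorphic off $\sigma(\gamma)$.

Extend $\gamma$ from one endpoint, along the wall away from $J$, to an arc $\gamma'$ reaching $\partial V_9$. Then $D=V_9\setminus\gamma'$ is simply connected. Take $b$ on the wall over $J$. The function $v=\mathcal I_bg_1+\mathcal J_bg_2$ is holomorphic on $D\times\sigma(D)$. It is therefore a solution at the real points of $D$, and it equals $g$ on the wall over $J_2$.

Let $\chi$ vanish near $\gamma'$ and equal $1$ at distance at least $\varepsilon/2$ from it. Let $G_1$ be the sum over both sides of $\mathbf 1_{V_6}\mathcal L(\chi v)$. The map $g\mapsto G_1$ is tame into $L^\infty$. The support of $G_1$ lies in $\{\rho>H\}\cup\{y\notin\overline{J_1}\}$, and in $\{\rho\geq4\rho_*\}$. In particular it avoids $\mathcal N$, and on the line of ordinate $y$ it lies above the height $s(y)$.

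*Step 2: cancellation of the first $N$ modes.* Fix $\lambda\in\Lambda$, and let $m_k^\pm(y)=\int G_1e_k^\pm\,d\rho$, summed over both sides. Since $\operatorname{Re}\eta_k>0$, the position of the support gives
$$|m_k^\pm(y)|\le e^{C\sqrt{|\lambda|}}\big|e^{i\eta_k(\pm y+is(y))}\big|\,\|g\|_{X_3}.$$
Define
$$(\mathsf B(\lambda)g)_j(y)=\sum_{k<N,\pm}m_k^\pm(y)\,d_{kj}^\pm(y).$$
The exponential factor cancels the one in Lemma 3.6. Thus $\mathsf B(\lambda):X_3\to L^\infty(J_6;\mathbb C^{4N})$ is holomorphic, with norm at most $e^{C\sqrt{|\lambda|}}$.

For $h\in L^\infty(J_6;\mathbb C^{4N})$, set
$$\Pi h=\int_{J_6}\sum_{j<4N}h_j(y)\pi^{(j)}(y)\,dy,\qquad\widetilde\Pi h=\Pi h-\mathcal L(\chi_\Sigma E\Pi h)=-[\mathcal L,\chi_\Sigma]E\Pi h.$$
The map $\widetilde\Pi$ is tame into $L^2(\Sigma)$ with constant $N^{CN}$. The sources $\Pi h$ and $\widetilde\Pi h$ have the same pairings with solutions. Hence $G_1-\widetilde\Pi\mathsf B(\lambda)g$ is orthogonal to $e_k^\pm$ for all $k<N$.

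*Step 3: return to the time variable.* Let $h\in\mathcal G^+$ be given by Lemma 4.1 for $\mathsf B$ and $g$. By Step 2, $G=G_1-\widetilde\Pi h$ is admissible with constant $e^{CR}\|g\|$. Let $F$ be given by Lemma 4.2. Since $G=0$ on $\mathcal N$, the restriction $f=F|_{\mathcal N}$ is a local solution.

On each copy of $V_6$, define, with the operators acting in time as in Section 4.1,
$$U=\chi v-\int\sum_{j<4N}\partial_\xi^j\mathcal E_{p(y)+\xi\nu}\big|_{\xi=0}\,h_j(y)\,dy+\chi_\Sigma E\Pi h.$$
The integral is over those $y$ for which $p(y)$ lies in this copy of $\overline{V_6}$. By Lemma 3.4, $PU=G$ in $V_6$, and $U=g$ on the wall over $J_1$. So $F-U$ solves the homogeneous equation in $V_6$, and it has order $O(N)$. By (T), its trace $g'$ lies in $\mathcal G^+(X_5)$ with the stated bound. ∎

### 4.4 Approximation

**Proposition 4.4.** *Let $m=N^{101}$. For $g\in\mathcal G(X_5)$ there is a local solution $f\in\mathcal G^+$ with boundary value $g+g'$, where $g'\in\mathcal G^+(X_3)$ and*
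$$\|g'\|\le e^{-m}\|g\|,\qquad\|f\|\le e^{Cm\log m}\|g\|.$$

*Proof.* *Step 1: solutions polynomial in $y$.* Work on one side, and let $v=\mathcal I_bg$ on $V_5$. Choose a disc $\mathbb D=\{|z-i\rho_1|<r_1\}$ with $V_5\Subset\mathbb D\Subset\mathbb H$, and $\chi\in C_c^\infty(V_5)$ equal to $1$ near $\overline{V_4}$.

Apply Lemma 3.3, with $2m$ in place of $m$, to $\mathcal L(\chi v)$. Take $U\Subset\mathbb H\setminus\overline{V_4}$ and $D_0$ away from $\overline{\mathbb D}$. Since $\chi v-W=E(G'+G'')$, we have $v=EG'+EG''$ on $V_4$. The trace of $EG''$ in $H^\infty(V_3)$ is tame with constant $e^{-2m}$. The function $EG'$ is holomorphic on $\mathbb D\times\mathbb D^\dagger$, and tame with constant $e^{Cm}$.

The Cauchy data of $EG'$ on $\{\rho=\rho_1\}$ are holomorphic for $|y|<r_1$. Replace them by their Taylor polynomials of degree $C'm$, with $C'$ large, and let $\Psi$ be the solution with these data. Apply Lemma 3.1(C) in the coordinates $(z,z^*+2i\rho_1)$ on a slightly smaller disc. It shows that $g\mapsto\operatorname{tr}\Psi-g$ is tame into $H^\infty(V_3)$ with constant $e^{-2m}$.

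Let $\mathcal A$ be the Banach space of entire functions of $y$ with norm $\sup_j|\phi^{(j)}(0)|$. On it, $\|\partial_y\|\le1$. The truncated data have $\mathcal A$-norm tame with constant $e^{Cm\log m}$. The equation $\mathcal L\Psi=0$ is an ordinary differential equation in $\rho$ with values in $\mathcal A$. So $\Psi$ and $\partial_\rho\Psi$ satisfy the same bound in $\mathcal A$, on compact intervals of $\rho>0$.

*Step 2: division.* From now on all objects depend on time. Let $\chi_1(\rho)$ vanish for $\rho\le2\rho_*$ and equal $1$ for $\rho\ge3\rho_*$. Set $G_1=\mathcal L(\chi_1\Psi)$, which takes values in $L^2((2\rho_*,3\rho_*);\mathcal A)$. The operator
$$\mathsf q(\lambda)=\prod_{k<N}\big(\lambda^2+(2k+1)^2\partial_y^2\big)$$
annihilates $e_k^\pm$ for $k<N$. On $\mathcal A$ it is tame with constant $N^{CN}$, and $\|\mathsf q(\lambda)^{-1}\|\le1$ for $\lambda\in\Lambda$. Lemma 4.1 with $\mathsf B=\mathsf q^{-1}$ therefore gives
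$$G_1=\mathsf qG_2+G_3,$$
where $\|G_2\|+\|G_3\|\le e^{Cm\log m}\|g\|$ and
$$\|\hat G_3(\lambda)\|\le e^{Cm\log m+C\sqrt\lambda+2\varepsilon\lambda}\|g\|\qquad(\lambda\ge2R).$$

*Step 3: making the source small.* Let $\chi_0\in C_c^\infty(J_3)$ equal $1$ on $J_2$. Apply Lemma 3.3 to $\chi_0G_2$ and $\chi_0G_3$, with
$$U=\{y\in J_5,\ \rho_*<\rho<4\rho_*\},\qquad D_0\subset\{y\notin J_4\},$$
with $j=2N$, and with $C''m\log m$ in place of $m$. For $y\in J_1$ we get
$$G_1=\mathcal L(\mathsf qW_2+W_3)+\mathsf qG_2''+G_3''.$$
Let $G$ be the sum of $\mathsf qG_2''+G_3''$ over both sides. The terms $\mathsf qG_2''$ are orthogonal to $e_k^\pm$ for $k<N$. If $C''$ is large, $G$ is admissible with constant $e^{-2m}\|g\|$. Let $F$ be given by Lemma 4.2, and set
$$f=\sum_{\text{sides}}(\chi_1\Psi-\mathsf qW_2-W_3)-F.$$
Then $Pf=0$ in $\{y\in J_1,\ \rho<H\}$, and $f=\Psi-F$ on the walls. Since $G=0$ in $V_9$, property (T) bounds the trace of $F$. Hence $g'=\operatorname{tr}\Psi-g-\operatorname{tr}F$ has norm at most $e^{CR-2m}\|g\|\le e^{-m}\|g\|$. ∎

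## 5 Reduction to a boundary problem and proof of Theorem 1.2

### 5.1 Reduction process

We keep the setting of Section 4. We use the following classical result [9]. On a smooth bounded connected domain, a uniformly parabolic Dirichlet problem with smooth coefficients is null-controllable, in any positive time, by $L^2$ controls supported in any nonempty open subset.

**Lemma 5.1.** *For every $f_0\in L^2(\Omega)$, there is a solution $F_1$ of the Dirichlet problem $PF_1=G_0$, $F_1(0)=f_0$, that vanishes for $t\ge3\varepsilon$. Its source $G_0\in\mathcal G_{2,3\varepsilon}(L^2(\Omega))$ vanishes in both copies of $V_6$.*

*Proof.* Here $L$ is the Dirichlet realization on $\Omega$. Let $\phi\ge0$ be a time cutoff supported in $[0,\varepsilon]$, with integral one. For $\lambda\ge0$ we have $\int\phi(s)e^{-s\lambda}ds\ge e^{-\varepsilon\lambda}$. So there is $f_1\in L^2(\Omega)$ with
$$e^{-\varepsilon L}f_0=\int\phi(s)e^{-sL}f_1\,ds.$$
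Set $F(t)=e^{-(t-\varepsilon)L}f_1$ on $[\varepsilon,2\varepsilon]$.

On each side, choose a smooth connected domain $\Omega'$ between $\Omega\cap V_8$ and $\Omega\cap V_9$. There $L$ is uniformly elliptic. Let $f_\pm$ be a trajectory of the Dirichlet problem in $\Omega'$ from $F(2\varepsilon)$ at time $2\varepsilon$ to $0$ at time $3\varepsilon$, with control supported outside $\overline{V_6}$. Take $\chi_\pm\in C_c^\infty(V_8)$ equal to $1$ on $V_7$, and a smooth $\vartheta$ with $\vartheta(2\varepsilon)=1$ and $\vartheta(3\varepsilon)=0$. On $[2\varepsilon,3\varepsilon]$ set
$$F=\chi_+f_++\chi_-f_-+(1-\chi_+-\chi_-)\,\vartheta(t)\,e^{-(t-\varepsilon)L}f_1,$$
and put $F=0$ afterwards. Then $PF$ is in $L^2$, is supported in $2\varepsilon\le t\le3\varepsilon$, and vanishes in $V_6$.

Finally, let $F_1(t)=e^{-tL}f_0$ for $t\le\varepsilon$, and $F_1(t)=\int\phi(s)F(t+s)\,ds$ for $t\ge\varepsilon$. ∎

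### 5.2 Proof of Theorem 1.2(2)

Extend $G_0$ by zero. By its support in time it is admissible for every $N$. Take $N=N_0$ large, $a=2$ and $T'=H+14\varepsilon$. Lemma 4.2 gives $F_2$ with $PF_2=G_0$ in $\mathbb R\times Y$. By (T), its trace $g_1$ takes values in $X_5$.

Set $N_j=N_0j^2$ and $m_j=N_j^{101}$. Given $g_j$ with values in $X_5$, apply Proposition 4.4 with $N=N_j$. Then apply Proposition 4.3 to the opposite of the error. This gives a local solution $f_j$ with boundary value $g_j-g_{j+1}$, where $g_{j+1}$ takes values in $X_5$ and
$$\|g_{j+1}\|\le e^{-m_j/2}\|g_j\|,\qquad\|f_j\|\le e^{Cm_j\log m_j}\|g_j\|.$$
The total loss in $a$ and in $T'$ is at most $C\sum_jN_j^{-1}$. For $N_0$ large, all these functions therefore have Gevrey index at least $1$ and support in $[\varepsilon,H+15\varepsilon]$.

Since $\sum_{i<j}m_i\ge cjm_j$ for $j\ge2$, we have
$$\|f_j\|\le\exp(Cm_j\log m_j-cjm_j)\|g_1\|.$$
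This is summable, because $\log m_j=O(\log j)$. So $\sum f_j$ converges in $\mathcal G_{1,H+15\varepsilon}(L^2(\mathcal N))$. By interior regularity it also converges smoothly near the walls. Its sum is a local solution with boundary value $g_1$.

Consequently $f=F_2-\sum f_j$ satisfies $Pf=G_0$ in $\mathbb R\times\mathcal N$, vanishes on $\partial\Omega\cap\mathcal N$, and has time support in $(0,T)$. Mollifying in $y$ and using Caccioppoli's inequality shows that $\partial_xf$ and $x\partial_yf$ are locally square integrable.

Take $\chi\in C_c^\infty(\mathcal N)$ equal to $1$ near $K$. Then $F_1-\chi f$ solves the Dirichlet problem in $\Omega$, starts from $f_0$, and vanishes at time $T$. Its source $(1-\chi)G_0-[P,\chi]f$ is in $L^2$ and vanishes on $\Omega\setminus\omega$. This source is the required control. For real $f_0$, take its real part. ∎

### 5.3 Proof of Theorem 1.2(1)

Use the notation of Section 3 with $H=T$. Take $\varepsilon$ so small that $V_9\subset\{\rho>2\varepsilon\}$ and that the two rays from the given point $y_0$, extended to time $T+2\varepsilon$, still avoid $\overline\omega$. Let $\mathcal R$ be their union. Set
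$$\ell=\{y_0+is:s\le T+\varepsilon\},\qquad\ell'=\ell+i\varepsilon.$$
By Runge's theorem, there are polynomials $F_n$ converging to $(z-y_0-i(T+\varepsilon))^{-1}$ locally uniformly on $\mathbb C\setminus\ell$. The functions $u_n=F_n(z+it)$ solve $Pu_n=0$. For $t\in[0,T]$, they and their derivatives are bounded, uniformly in $n$, on compact subsets of $\overline\Omega\setminus\mathcal R$.

Let $\vartheta$ be a time cutoff supported in $(-\varepsilon,T+\varepsilon)$ and equal to $1$ on $[0,T]$. On each side, let $D$ be the component of $V_9\setminus\ell'$ containing the connected set $Q_9\setminus\ell'$. It is simply connected. For a fixed $b\in D$, set
$$w_n=\mathcal J_b\operatorname{tr}(\vartheta u_n),$$
where the tame operator acts in time as in Section 4.1. Then $Pw_n=0$ in $V_9$, and $w_n=u_n$ on the wall for $t\in[0,T]$.

On compact subsets of $D$, the functions $\operatorname{tr}(\vartheta u_n)$ have Gevrey norms bounded uniformly in $n$. By Lemma 3.1, $w_n$ is uniformly bounded on compact subsets of $V_9\times D$. A point of $V_9\cap\overline\Omega$ has its mirror image in $D$ unless it lies on the reflected part of the ray. So $w_n$ and its derivatives are uniformly bounded on compact subsets of $V_9\cap\overline\Omega$ that avoid this part.

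Choose $\chi_\pm\in C_c^\infty(V_9)$ equal to $1$ near the reflected part of each ray, including the point of reflection. Choose $\chi_0\in C_c^\infty(\mathbb R^2\setminus\overline\omega)$ equal to $1$ near $\mathcal R$, with support so thin that it meets $\partial\Omega$ only where $\chi_+$ or $\chi_-$ equals $1$. The functions
$$f_n=\chi_0\,(u_n-\chi_+w_n^+-\chi_-w_n^-)$$
vanish on $\partial\Omega$ and in $\omega$ for $t\in[0,T]$. The sources $Pf_n$ consist of commutator terms, and are bounded in $L^2((0,T)\times\Omega)$.

Suppose that (1.1) is null-controllable in time $T$. The dual observability inequality and Duhamel's formula then give
$$\|f_n(T)\|_{L^2(\Omega)}\le C\big(\|f_n\|_{L^2((0,T)\times\omega)}+\|Pf_n\|_{L^2((0,T)\times\Omega)}\big)\le C.$$
But near the point $z=y_0+i\varepsilon$ of $\Omega$, $f_n(T)=u_n(T)$ converges almost everywhere to $(z-y_0-i\varepsilon)^{-1}$. This function is not square integrable, which contradicts Fatou's lemma. ∎

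## 6 Applications, comments, and open problems

**The gauge ball (proof of Corollary 1.3).** With $J=[-y_0,y_0]$ and $\sigma(z)=1/\bar z$, hypotheses H1 and H2 hold for every $T>1$. Theorem 1.2 gives the two inequalities.

After reflection,
$$r_y^\pm(s)=\frac{y+is}{y^2+s^2}.$$
These circular arcs converge to the origin, uniformly in $y$. So $T_{\rm ray}(\omega)<\infty$ when $\omega$ contains the origin.

In the explicit example, a ray from $|y|\in[r,y_0]$ never enters $\{|y|>y_0\}$, and it enters $\{|z|<r\}$ at time $\sqrt{r^{-2}-y^2}$. The other rays start in $\omega$. Therefore
$$T_{\rm ray}(\omega)=T_{\rm ray}(\overline\omega)=\sqrt{r^{-2}-r^2},$$
which exceeds $1$ for $r\le3/4$. ∎

**The disc (proof of Corollary 1.4).** Write $\sqrt{-2iz}=a-ib$ with $a>|b|$. Then $y=ab$ and $\rho=(a^2-b^2)/2$. The disc is $\{a<1\}$, and $\sigma$ is the map $(a,b)\mapsto(2-a,b)$.

Take $J=[1/4,1/2]$ and $1/2<T\le1$. On $Q$ we have
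$$(a+b)^2=2|z|+2y\le\sqrt5+1<4.$$
Hence $2-a>b>0$, and H2 holds.

The reflected ray from $y$ has ordinate $2b-y$, which decreases with time. It leaves the strip when $b=(y+1/4)/2$, that is, at time
$$s(y)=\frac{2y^2}{(y+1/4)^2}-\frac{(y+1/4)^2}8.$$
This function increases on $J$, and $s(1/2)=943/1152$. Theorem 1.2(2) gives the upper bound. Theorem 1.2(1), applied to $y$ slightly below $1/2$, gives the lower bound. ∎

**A trapped geodesic (proof of Corollary 1.5).** The wall is parametrized by $\gamma(u)=u+i(1+u^3)$, and $\sigma(\gamma(u))=\gamma(\bar u)$ for small complex $u$. Solving $\gamma(u)=i(1+h)$ gives $u=ih-h^3+O(h^5)$. Hence
$$\operatorname{Re}\sigma(i(1+h))=-2h^3+O(h^5).$$
Fix a small $h>0$ and set $T=1+2h$. For $\kappa$ small, H1 and H2 hold with $J=[-\kappa,\kappa]$. By continuity, every ray from $J$ is outside the strip at time $1+h$. Theorem 1.2(2) applies. ∎

**Limits of the result.** Theorem 1.2 does not decide the borderline case in which rays only graze $\overline\omega$, or first reach it exactly at time $T$. Hypothesis H2 excludes times smaller than the Agmon distance to the walls, several reflections, and returns to the singular line. The positive result also requires the ends of the singular segment to be controlled. We expect the rays to remain the right curves after several regular reflections, but we have not proved this.

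**Closed surfaces.** Corollary 1.5 relies on the boundary. It does not settle the expectation of [15] on closed surfaces, where the fibres of the complex phase of [6] are the natural analogue of our rays.
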